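# On Causal Inference with Network-Based Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of a randomized binary policy on group-level parameters that are identified only from links between groups (e.g., firm wage premia identified from job movers), when the policy also changes the links. The measurement model is additive, and link counts are Poisson with rates that depend on the policies of the two groups involved. There are $G$ groups with light-tailed parameters. Each has at least of order $\log^4 G$ expected links, and the average of these numbers is comparable to their minimum. A fixed share of each group's links survives any policy and is spread over $D\gtrsim\log G$ potential partners. We show that the minimax root mean squared error for the average effect is of exact order $G^{-1/2}+D^{-1}$. The second term arises because the policy changes whom a group is compared with. It is present with constant effects, and no number of links per group reduces it. The rate is attained by a tuning-free estimator that needs neither a connected network nor a spectral gap. If the pre-policy network is observed and the policy shrinks no flow by more than a fixed factor, a constant effect can be estimated at rate $G^{-1/2}$ for every $D$.

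## 1 Introduction

Many outcomes that economists relate to group-level policies are measured by comparing one group with another. A firm's wage premium is inferred from workers who move between that firm and other firms (Abowd, Kramarz and Margolis, 1999). A bank's credit supply is inferred from borrowers that it shares with other banks (Khwaja and Mian, 2008). In both cases the microdata form a network, and they reveal only differences between linked groups.

Arkhangelsky, Yanagimoto and Zohar (2024, henceforth AYZ) point out that a policy usually changes the variation that identifies a model-based outcome. One-step regressions then weight groups in a policy-dependent way and are inconsistent even under random assignment. AYZ recommend a two-step Minimum Distance (MD) estimator. For regression models with separate groups, they show that of order $\log G$ units in each of $G$ groups suffice to match an oracle that observes the true parameters. They leave network data as an open direction.

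On a network, a group's parameter is measured relative to its partners, and the policy can change those partners. Estimating all parameters jointly does not settle the matter, because the network may be disconnected or held together by a few noisy links. Can the oracle's accuracy still be attained? If so, which feature of the network makes this possible?

We answer these questions in an additive model with a randomized binary policy, light-tailed parameters, and Poisson flows that depend on the policies at their two ends. Every group has at least $n\gtrsim\log^4G$ expected links, and the average group has of order $n$. A fixed share of each group's flow survives any policy and is spread over $D\gtrsim\log G$ potential partners. The researcher does not know which flows these are. We make three contributions.

First, we identify a source of error that no estimator can avoid, which we call *endogenous reference bias*. Every estimator has worst-case error at least of order $G^{-1/2}+D^{-1}$. This holds with constant effects, noiseless outcomes and arbitrarily large $n$. Large groups, which solve the problem in AYZ, do not solve it here.

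Second, we construct an estimator that attains this bound on every network in the class. It replaces connected sets with cells in which all comparisons are precise, and it evaluates the policy on groups that played no part in forming the cells. The oracle rate is therefore uniformly attainable if and only if $D\gtrsim\sqrt G$. This condition concerns potential partners, so the realized network can be much sparser. When $D/\sqrt G\to\infty$, ordinary standard errors give valid inference for the evaluated groups.

Third, we show that auxiliary information removes the bias. Suppose the pre-policy network is observed and the policy shrinks no flow by more than a fixed factor. Then a constant effect can be estimated at rate $G^{-1/2}$ with no condition on $D$.

Our analysis relates to the literature on fixed effects in networks. Jochmans and Weidner (2019) bound the variance of least squares estimates on a fixed, connected graph using its spectral gap. Verdier (2020) and Kline, Saggio and Sølvsten (2020) develop inference conditional on the network. Cheng, Ho and Schorfheide (2025) and He and Robin (2026) study shrinkage when connectivity is weak. These papers do not consider a randomized policy that alters the network. In our problem the worst-case rate is set by the local quantity $D$, and no global connectivity condition appears.

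We also connect to work on experiments that change a network (Comola and Prina, 2021; Gao, 2024; Wang, Bakhitov and Coey, 2024). There, outcomes are observed and the network transmits spillovers. Here the network is what measures the outcome. The idea of using pre-treatment links, on which our third result relies, comes from that literature.

Finally, our proofs use tools from graph partitioning. Alev, Anari, Lau and Oveis Gharan (2018) introduced partitions into cells of small effective resistance, together with the method of cutting along level sets of an electrical potential. Kapralov et al. (2019) and Peng et al. (2026) give refinements. We combine this method with recursive splitting (Kannan, Vempala and Vetta, 2004) and trimming (Saranurak and Wang, 2019). The main new step is an inequality showing that a partition which cuts few observed links is also one across which the policy can move few held-out groups.

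Section 2 sets up the model. Section 3 presents the lower bounds, and Section 4 presents the estimators. Section 5 concludes. Appendix A contains the proofs.

## 2 Framework

We begin with an example and then state the model.

### 2.1 Motivating Example: Firm Wage Premia

Suppose log wages are the sum of a worker effect, a firm premium $\theta_g$ and an error. For worker $i$ observed at firms $g$ and $h$, the difference between the two log wages is
$$Y_{g,h,i}=\theta_g-\theta_h+\varepsilon_{g,h,i}.\tag{1}$$
A policy $W_g$, such as an export promotion program, is randomly assigned to firms. An oracle would compare the average premium of treated and control firms, with an error of order $G^{-1/2}$.

The one-step strategy regresses $Y_{g,h,i}$ on $W_g-W_h$. The two-step strategy estimates the premia by least squares on a connected set and regresses them on $W_g$. Both rely on the realized moves. But a treated firm may hire more workers, and it may hire them from different firms.

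### 2.2 Formal Setup

There are $G$ groups with fixed potential parameters $\theta_g(w)\in\mathbb R$, $w\in\{0,1\}$. We write $\theta_g=\theta_g(W_g)$ and $\tau_g=\theta_g(1)-\theta_g(0)$. The target is
$$\beta:=\frac1G\sum_{g=1}^G\tau_g .$$
Effects are *constant* if $\tau_g=\beta$ for all $g$. Each pair $g\ne h$ has potential flow rates $\lambda_{gh}(w,w')=\lambda_{hg}(w',w)\ge0$. Let $\underline\lambda_{gh}$ and $\overline\lambda_{gh}$ be their minimum and maximum over $(w,w')$, and set $\lambda_{gg}=0$.

**Assumption 2.1 (Sampling).**
(a) The $W_g$ are i.i.d. Bernoulli$(1/2)$.
(b) Given the policies, the numbers $N_{gh}$ of units linking $g$ and $h$ are independent across unordered pairs and Poisson with means $\lambda_{gh}(W_g,W_h)$.
(c) Each unit yields one outcome (1), with the convention $Y_{h,g,i}=-Y_{g,h,i}$. Given policies and counts, the errors are independent across units, with mean zero and fourth moment at most $K$. The law of an error depends only on $(g,h,W_g,W_h)$.

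**Assumption 2.2 (Flows and parameters).** There are sizes $n_g\ge n$ such that, for all $g$ and $w$,
$$\text{(a) }\sum_h\overline\lambda_{gh}\le Kn_g,\qquad\text{(b) }\sum_h\min\Big\{\underline\lambda_{gh},\frac{n_g}{D}\Big\}\ge n_g,\qquad\text{(c) }\sum_h n_he^{|\theta_h(w)|}\le KnG .$$

Part (b) says that $n_g$ expected links of group $g$ are present under every policy, and that no partner supplies more than a share $1/D$ of them. By part (a), these links are at least a share $1/K$ of the group's total. The policy can redirect the rest arbitrarily. Part (c) requires light tails and an average size of order $n$, while allowing some very large groups.

Let $\mathcal M=\mathcal M(G,n,D,K)$ be the set of models that satisfy both assumptions. The researcher observes policies, counts and outcomes. For $\mathcal M'\subseteq\mathcal M$, define the minimax error
$$\mathfrak R(\mathcal M'):=\inf_{\hat\beta}\sup_{\mathcal M'}\big(\mathbb E[(\hat\beta-\beta)^2]\big)^{1/2},$$
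where the infimum includes randomized estimators.

Throughout, $K$ is fixed and exceeds a universal constant. Positive constants $c$ and $C$ depend only on $K$ and may change from line to line. For a sufficiently large $C_0=C_0(K)$, we work in the regime
$$G\ge C_0,\qquad n\ge C_0\log^4G,\qquad C_0\log G\le D\le G-1.\tag{2}$$

**Remark 2.1 (Scope).** Flows may depend on the parameters in any way consistent with Assumption 2.2. The network may consist of isolated markets, long chains or a well-mixed core. The model rules out effects of a third group's policy on the flow between two others, and it takes the additive equation (1) as correct. Regime (2) excludes groups with a bounded number of links, for which the selection problem of AYZ returns.

## 3 Limits of Policy Evaluation on a Network

### 3.1 Two Warnings for Standard Estimators

**One step: endogenous weights.** The bias described by AYZ carries over. Let half of the firms have premium $1$ and half have premium $-1$, with no policy effect. Let $\lambda_{gh}$ be proportional to $a_ga_h$, where $a_g=2$ for treated high-premium firms and $a_g=1$ otherwise. The one-step estimator is the average wage difference among movers between treated and control firms. It converges to $1/3$, although $\beta=0$.

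**Two steps: accumulated noise.** Arrange $M\ge2$ markets of $D+1$ firms in a chain. Within a market, every pair has rate $n/D$. Adjacent markets are joined by one pair with rate $3\log G$. Let the errors be standard normal and let the policy have no effect on anything. With probability tending to one, the network is connected, so no firm is discarded, and each joining pair has at most $9\log G$ movers.

The two-step estimator is linear in the outcomes and unbiased for the oracle's contrast, whatever the premia. Its coefficients on the movers in the $k$th joining pair must therefore sum to $S_k$, the oracle's total weight on the first $k$ markets. Its variance given the policies and the network is at least $\sum_kS_k^2/(9\log G)$. The oracle's weights are exchangeable, sum to zero and have squared norm at least $4/G$, so $\mathbb E[S_k^2]\ge c\,k(M-k)/(M^2G)$. The root mean squared error is thus at least $c(D\log G)^{-1/2}$. At $D\asymp\sqrt G$ this is $G^{-1/4}$ up to a logarithm, whereas the estimator of Section 4 attains $G^{-1/2}$.

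### 3.2 Lower Bounds

The next result applies to every estimator.

**Theorem 1 (Lower Bound).** *Suppose (2) holds, and let $\mathcal M_{\rm const}$ be the models in $\mathcal M$ with constant effects.*

*(a) $\mathfrak R(\mathcal M_{\rm const})\ge c\,(G^{-1/2}+D^{-1})$.*

*(b) Over the models in $\mathcal M_{\rm const}$ with $\overline\lambda_{gh}\le4\underline\lambda_{gh}$ for all pairs, the minimax error is at least $c\,\big(G^{-1/2}+(D\log(nG))^{-1}\big)$.*

*Both bounds hold even if all errors $\varepsilon_{g,h,i}$ are known to be zero.*

Part (b) shows that the problem does not require a policy that creates or destroys flows. Rescaling them by a bounded factor is enough.

The networks used to prove Theorem 1 are disconnected. With heterogeneous effects and noisy outcomes, connectedness does not restore the oracle rate either.

**Proposition 1 (Connected Networks).** *Suppose (2) holds and $nD\le\sqrt G$. Over the models in $\mathcal M$ whose network is connected with probability at least $1-1/G$, the minimax error is at least $c\,(GnD)^{-1/3}$.*

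This bound is of larger order than $G^{-1/2}$ whenever $nD/\sqrt G\to0$. When $n$ is polylogarithmic, the requirement $D\gtrsim\sqrt G$ therefore persists on connected networks up to logarithmic factors. In particular, a small share of discarded groups, which is the diagnostic that AYZ propose for separate groups, does not guarantee the oracle rate on a network.

### 3.3 Motivating Example: A Job Ladder

Place firms uniformly along a ladder, with of order $D$ firms on each rung. Workers move between firms on the same rung, and a firm within distance $\delta$ of a boundary belongs to both adjacent rungs. Among linked firms, differences in premia equal differences in position.

Suppose the policy raises a firm's premium by $\delta$ and moves the firm up the ladder by $\delta$. Shifted uniform positions are still uniform. Treated and control firms on each rung therefore look alike, exactly as they would if the policy did nothing. A few treated firms have joined a better-paying set of peers, and this change of reference offsets the gains of all the others.

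The oracle would detect the effect because it sees levels. The data cannot compare levels across a boundary near which there is no firm. At such a boundary the premium can reset to zero without leaving a trace. When $\delta$ is a small multiple of $1/D$, most boundaries are of this kind, and the resets keep the premia light-tailed. An effect of order $1/D$ is then invisible, however many workers move.

## 4 Partitioned Minimum Distance Estimation

Comparing distant groups accumulates noise, while comparing only nearby groups creates reference bias. Our estimator makes the comparison sets as inclusive as possible subject to a bound on the noise.

### 4.1 The Estimator

For a set of groups $P$ and $g,h\in P$, let $R^P_{gh}$ be the variance of the least squares estimate of $\theta_g-\theta_h$, computed from the units inside $P$ under unit-variance errors. This is the effective resistance between $g$ and $h$ in $P$. It depends only on the counts, and it is infinite if $g$ and $h$ are not connected in $P$. The *diameter* of $P$ is $\max_{g,h\in P}R^P_{gh}$. A singleton has diameter zero.

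1. **Split.** Assign each group independently, with equal probabilities, to an anchor fold $\mathcal A$, a bridge fold $\mathcal B$ or an evaluation fold $\mathcal E$. The *reference network* consists of the units with both ends in $\mathcal R:=\mathcal A\cup\mathcal B$.
2. **Partition.** Among partitions of $\mathcal R$ into cells of diameter at most one, choose one that minimizes the number of units linking different cells. Break ties by a fixed rule.
3. **Measure.** Within each cell, compute least squares estimates $\tilde\theta_h$. Normalize them to have mean zero in the cell, weighting groups by their degree in the reference network. For a singleton, $\tilde\theta_h=0$.
4. **Evaluate.** For $g\in\mathcal E$, let $\hat\theta_g$ be the average of $Y_{g,h,i}+\tilde\theta_h$ over the units linking $g$ to groups $h\in\mathcal A$. With $Z_g:=2W_g-1$, set
$$\hat\beta^{PMD}:=\frac1{|\mathcal E|}\sum_{g\in\mathcal E}\zeta_g,\qquad\zeta_g:=2Z_g\hat\theta_g .$$

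Empty averages are zero. The estimator does not use $n$, $D$ or $K$.

The bridge fold is what controls the bias. A group keeps part of its flow under any policy. The policy can therefore move its links from one cell to another only if, under at least one policy, the group straddles cells. Straddling groups in $\mathcal B$ produce crossing units, and Step 2 minimizes the number of these.

### 4.2 Rate and Inference

**Theorem 2 (Upper Bound).** *Suppose (2) holds. For every model in $\mathcal M$,*
$$\mathbb E\big[(\hat\beta^{PMD}-\beta)^2\big]\le C\Big(\frac1G+\frac1{D^2}\Big).$$

Combining Theorems 1 and 2 gives our main conclusion.

**Corollary 1 (Minimax Rate).** *Under (2),*
$$\mathfrak R(\mathcal M)\asymp\mathfrak R(\mathcal M_{\rm const})\asymp G^{-1/2}+D^{-1}.$$
*The oracle rate is attainable uniformly over either class if and only if $D\gtrsim\sqrt G$.*

For inference, let $\beta_{\mathcal E}$ be the average of $\tau_g$ over $\mathcal E$, which equals $\beta$ when effects are constant. Let $\hat V:=|\mathcal E|^{-1}\sum_{g\in\mathcal E}(\zeta_g-\hat\beta^{PMD})^2$.

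**Proposition 2 (Inference).** *Fix $\alpha\in(0,1)$ and $v_0>0$. Along any sequence of models in $\mathcal M$ that satisfies (2), with $G\to\infty$ and $D/\sqrt G\to\infty$, the interval*
$$\hat\beta^{PMD}\pm z_{1-\alpha/2}\sqrt{\max\{\hat V,v_0\}/|\mathcal E|}$$
*covers $\beta_{\mathcal E}$ with probability at least $1-\alpha-o(1)$.*

Here $z_{1-\alpha/2}$ is the standard normal quantile, and the floor $v_0$ only guards against a vanishing variance. The interval needs no correction for the choice of partition or for the first-stage estimates. The condition on $D$ is an assumption about flow rates, and the procedure does not verify it.

**Remark 4.1 (Computation).** Exact minimization in Step 2 is not needed. The proofs apply to any partition computed from the reference counts that has cells of diameter at most one and satisfies bound (A.1). If $K$, $D$ and the sizes $n_g$ are known, the proof of Lemma 2 constructs such a partition in polynomial time. Averaging $\hat\beta^{PMD}$ over repeated splits preserves Theorem 2 by Jensen's inequality.

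### 4.3 Restoring the Oracle Rate with a Baseline Network

Suppose we also observe counts $N^0_{gh}$ from before the policy. They are independent Poisson variables with means $\lambda_{gh}(0,0)$, independent of all other data. Baseline outcomes are not required.

Apply Step 2 to the baseline network on all groups, with the diameter bound lowered to $\epsilon:=1/(32(K+1)\log G)$. Within each cell, form as many disjoint pairs as possible, and let $m$ be the total number of pairs. Let $\check\theta$ be a least squares solution on the full post-policy network, and define
$$\hat\beta^{aux}:=\frac1m\sum_{\text{pairs }(g,h)}(Z_g-Z_h)(\check\theta_g-\check\theta_h).$$
Set $\hat\beta^{aux}=0$ if $m=0$ or if some pair has post-policy resistance above one. Let $\beta_{\rm pair}$ be the average of $\tau_g$ over paired groups.

**Proposition 3 (Baseline Network).** *Suppose Assumptions 2.1 and 2.2 hold with any $D\ge1$, that $G\ge C_0$ and $n\ge C_0\log^4G$, and that $\lambda_{gh}(0,0)\le K\underline\lambda_{gh}$ for all pairs. Then at least $G/3$ groups are paired with probability at least $1-G^{-2}$, and*
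$$\mathbb E\big[(\hat\beta^{aux}-\beta_{\rm pair})^2\big]\le C/G .$$
*With constant effects, the same bound holds with $\beta$ in place of $\beta_{\rm pair}$.*

The models in Theorem 1(b) satisfy these conditions. For them, when $n$ and $D$ are polylogarithmic, observing the baseline network improves the attainable error from an inverse power of $\log G$ to $G^{-1/2}$.

## 5 Conclusion

When an outcome is identified from links between groups, a policy can change the reference against which each group is measured. In our model this costs an error of exact order $1/D$ in the worst case, regardless of the number of links per group. A partitioned two-step estimator pays no more than this cost on any network in the class. A baseline network removes the cost when effects are constant and flows shrink by at most a fixed factor. Open questions include networks with bounded degrees, equilibrium responses of flows to third parties' policies, and the exact rate on connected networks.

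## Appendix A: Proofs

A network is a multigraph whose vertices are groups and whose edges are units. For a network on $V$ and disjoint $S,S'\subseteq V$, let $e(S,S')$ count the edges between them. Let $\partial S:=e(S,V\setminus S)$ and $\nu(S):=\sum_{g\in S}n_g$. For $f\in\mathbb R^V$, let $\nabla f$ be the vector of differences of $f$ along the edges. Effective resistance satisfies $R_{gh}=\sup_f(f_g-f_h)^2/\|\nabla f\|_2^2$, so adding edges cannot increase it.

Put $\ell:=\log_2(KG)$ and $a:=1/24$. Assumption 2.2(c) gives $\nu(V)\le KnG$ and $|\theta_g(w)|\le\ell$. For $s\ge1$, call a network *$s$-spread* if
$$\deg g\le2Kn_g\ \text{ for all }g,\qquad\partial S\ge a\,\nu(S)\ \text{ whenever }|S|\le s .$$

We use the following Chernoff bounds for a variable $N$ that is Poisson or a sum of independent $[0,1]$ variables. If $\mathbb EN\ge x$, then $\mathbb P[N\le x/2]\le e^{-x/8}$. If $\mathbb EN\le x$, then $\mathbb P[N\ge2x]\le e^{-x/3}$.

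### A.1 Proof of Theorem 1

**The term $G^{-1/2}$.** Let all rates equal $n/(G-1)$. Draw the $\theta_g(0)$ independently from the density $\cos^2(\pi x/2)$ on $[-1,1]$, and consider constant effects $0$ and $c/\sqrt G$. The square root of this density is Lipschitz and compactly supported. The squared Hellinger distance between the two laws of $(W_g,\theta_g)_{g\le G}$ is therefore at most $Cc^2$. The data carry no further information about the effect, so Le Cam's two-point argument gives the bound for small $c$. This proves the theorem when $D>G/32$, and we now assume $D\le G/32$.

**Two families of models.** For part (a), let $\psi(t)=\mathbf 1\{t\le1\}$ and $A=1$. For part (b), let $\psi(t)=2^{-t}$ and $A=\lceil\log_2(40nG^2)\rceil$. Put
$$L=\lfloor G/(4D)\rfloor,\qquad\rho=G/L\in[4D,8D],\qquad\delta=1/(400A\rho).$$
Draw $U_1,\dots,U_G$ independently and uniformly on the circle $\mathbb R/L\mathbb Z$. For $b\in\{0,1\}$, define
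$$X_g(w)=U_g+b\delta w,\qquad\lambda_{gh}(w,w')=\frac{4n}{D}\max_j\psi_j(X_g(w))\,\psi_j(X_h(w')),$$
where $j$ ranges over the integer points of the circle and $\psi_j(x)=\psi(\operatorname{dist}(x,[j,j+1])/\delta)$. In part (b), a policy changes each $\psi_j$ by a factor of at most two, so $\overline\lambda_{gh}\le4\underline\lambda_{gh}$.

Call an integer point a *gap* if no $U_g$ lies within $2A\delta$ of it. When a gap exists, let $\theta_g(0)$ be the distance from $U_g$ back to the preceding gap, and let $\theta_g(1)=\theta_g(0)+b\delta$. Set all errors to zero. Each realization of $U$ defines a model with constant effect $b\delta$.

**Membership in the class.** Take $n_g=n$. By (2), with probability at least $0.99$ every arc $[j,j+1)$ contains between $\rho/2$ and $2\rho$ of the $U_g$. Two groups in the same arc have $\underline\lambda_{gh}\ge n/D$, which gives Assumption 2.2(b). For a given group, the five nearest arcs contribute at most $320n$ to $\sum_h\overline\lambda_{gh}$. A group $k\ge3$ arcs away contributes at most $(4n/D)2^{-(k-2-\delta)/\delta}$, and these terms sum to at most $n$. This gives Assumption 2.2(a).

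Any $k$ given integer points all fail to be gaps with probability at most $G^k(4A\delta/L)^k=100^{-k}$. In particular, a gap exists with probability at least $0.99$. Let $k_j$ be the least $k\ge1$ such that $j+1-k$ is a gap, with $k_j=0$ if there is no gap. Then $\mathbb P[k_j=k]\le100^{1-k}$, and $\mathbb Ee^{k_j}\le3$. By Markov's inequality, $\sum_je^{k_j}\le60L$ with probability at least $0.95$. Since $0\le\theta_g(0)\le k_j$ on arc $j$, we obtain $\sum_ge^{|\theta_g(w)|}\le120e^\delta G$. Hence the model belongs to the required class with probability at least $0.9$.

**Indistinguishability.** Write $X_g=X_g(W_g)$. For both values of $b$, the $X_g$ are i.i.d. uniform and independent of the policies. Define *ideal data* by replacing each outcome with the signed circular difference $X_g-X_h$. The law of the ideal data given $(X,W)$ does not depend on $b$, so neither does their unconditional law.

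Call a pair *near* if $X_g$ and $X_h$ both lie within $A\delta$ of some arc $[j,j+1]$. Then $U_g,U_h\in[j-2A\delta,\,j+1+2A\delta]$. If $j$ is a gap, both exceed $j$, and if $j+1$ is a gap, both are below $j+1$. No gap separates them, and so $\theta_g-\theta_h=X_g-X_h$. Pairs that are not near have total rate zero in part (a), and at most $2nG^22^{-A}\le0.05$ in part (b). Whenever a gap exists, the actual and ideal data thus differ with probability at most $0.05$.

Under the common ideal law, one of the events $\{\hat\beta\ge\delta/2\}$ and $\{\hat\beta<\delta/2\}$ has probability at least $1/2$. Hence, for one value of $b$, with probability at least $0.35$ the model is in the class and $|\hat\beta-\beta|\ge\delta/2$. The worst-case mean squared error is at least $0.35\,\delta^2/4$, and $\delta\asymp1/(AD)$. ∎

### A.2 Proof of Proposition 1

We use two hidden signs whose product determines the effect, as in Robins et al. (2009).

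**Construction.** Let $q=\lceil C_1(GnD)^{1/3}\rceil$ for a large constant $C_1$, and let $B=\lfloor G/(5Dq)\rfloor$. Since $nD\le\sqrt G$, we have $Dq\le CG/n$, so $B$ is large. Lay $B$ segments of length $q$ end to end and divide the groups among them as evenly as possible. Each segment receives between $4Dq$ and $8Dq$ groups.

Draw independent uniform signs $\eta_k$, and fix $b\in\{-1,1\}$. For a group in segment $k$, draw $X_g(0)$ uniformly on the segment and define $X_g(1)$ by
$$X_g(1)+\frac{\eta_k}{2\pi}\sin\frac{2\pi X_g(1)}q=X_g(0).$$
Then $|X_g(1)-X_g(0)|\le1/(2\pi)$, and $X_g(1)$ has density $q^{-1}(1+\eta_kq^{-1}\cos(2\pi x/q))$ on the segment. With $f(x)=(-\cos(2\pi x/q))_+$, set
$$\theta_g(w)=b\,\eta_kf(X_g(w)),\qquad\lambda_{gh}(w,w')=\frac nD\mathbf 1\{|X_g(w)-X_h(w')|\le3\},$$
and let the errors be standard normal.

With probability $1-o(1)$, every interval $[j,j+1)$ contains between $2D$ and $16D$ of the $X_g(0)$. The model is then in $\mathcal M$ with $n_g=n$. In the union of two adjacent intervals all pairs have rate $n/D$. A set of $r$ groups that makes up at most half of this union has no link to the rest of it with probability at most $e^{-2nr}$. A union bound shows that the network is connected with probability at least $1-1/G$.

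Given the signs, the $\tau_g$ are independent, bounded by $1/q$ in absolute value, and have mean $-b/(4q)$. Hence $|\beta+b/(4q)|\le1/(8q)$ with probability $1-o(1)$.

**Indistinguishability.** Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, which is subadditive over products. For densities $p_\pm$, let $\bar p=(p_++p_-)/2$ and $u=(p_+-p_-)/(p_++p_-)$. Elementary algebra gives, for $|t|\le1$,
$$\int\bar p\,u^2\le H^2(p_+,p_-),\qquad H^2\big(\bar p(1+tu),\bar p(1-tu)\big)\le2t^2\int\bar p\,u^2 .$$

Reveal the realized positions to the researcher. The joint law of positions, policies and counts does not depend on $b$. Given these variables, the $\eta_k$ are independent with means $t_k$. The two densities of a treated position have $H^2\le2/q^2$, so the first inequality gives $\mathbb Et_k^2\le16D/q$.

The outcome vector is $b\sum_k\eta_k\mu_k$ plus standard normal noise, where $\mu_k$ lists the edge differences of the restriction of $f$ to segment $k$. The $\mu_k$ have disjoint supports because $q/2>3$. With probability $1-o(1)$, all degrees are at most $2Kn$, and then $\|\mu_k\|_2^2\le CnD/q$.

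Apply both inequalities with $p_\pm=N(\pm\mu_k,I)$, for which $H^2\le\|\mu_k\|_2^2$. The two conditional laws of the outcomes then have $H^2\le2\sum_kt_k^2\|\mu_k\|_2^2$. On the degree event, the expectation of this bound is at most
$$CBnD^2/q^2\le CGnD/q^3.$$
For large $C_1$, the total variation distance between the two laws of the data is therefore at most $1/2$. For one value of $b$, the estimator fails to have the sign of $-b$ with probability at least $1/4$. With probability at least $1/4-o(1)$, the model is then in the class and the error is at least $1/(8q)$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal I_0$ be generated by the folds, the policies in $\mathcal R$ and the reference network. Let $\mathcal I$ add the outcomes in the reference network. Unless stated otherwise, $\partial$, $\nabla$ and degrees refer to the reference network. Put $s=D/12$.

**Step 1: A good event.** Let $\Omega\in\mathcal I_0$ be the event that

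(i) $\sum_{h\in\mathcal A}\min\{\underline\lambda_{gh},n_g/D\}\ge n_g/6$ for every $g$;

(ii) the networks induced on $\mathcal A$ and on $\mathcal R$ are both $s$-spread;

(iii) $|\mathcal E|\ge G/6$.

Conditions (i) and (iii) fail with probabilities at most $Ge^{-D/24}$ and $e^{-G/24}$. Condition on the policies and on folds that satisfy (i). For $S\subseteq\mathcal R$ with $|S|\le s$, the count $e(S,\mathcal A\setminus S)$ is Poisson with mean at least
$$\sum_{g\in S}(n_g/6-sn_g/D)=\nu(S)/12.$$
It falls below $a\nu(S)$ with probability at most $e^{-n|S|/96}$. A union bound over $S$, together with the Chernoff bound for degrees, gives $\mathbb P[\Omega^c]\le G^{-2}$.

On $\Omega$ we have $an_h\le\deg h\le2Kn_h$. By Lemma 2, the number $\chi$ of units that cross the chosen partition satisfies
$$\chi\le CG\ell^2/D.\tag{A.1}$$

**Step 2: The reference inequality.** For $g\notin\mathcal A$, let $p_{g,w}$ be the probability distribution on $\mathcal A$ proportional to $h\mapsto\lambda_{gh}(w,W_h)$. Let $\|f\|_\nu^2:=\sum_{h\in\mathcal R}n_hf_h^2/(KnG)$. We claim that there is an $\mathcal I_0$-measurable $T\ge0$ with $\mathbb Ee^T\le2$ such that, on $\Omega$ and for all $f\in\mathbb R^{\mathcal R}$ simultaneously,
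$$\sum_{g\notin\mathcal A}\big|(p_{g,1}-p_{g,0})^\top f\big|\le C\frac\ell n\|\nabla f\|_1+C(1+T)\frac GD\|f\|_\nu .\tag{A.2}$$

Condition on $\mathcal A$, its policies and its internal network. Suppose that (i) holds and that this network is $s$-spread. Otherwise set $T=0$. The total rate from $g$ to $\mathcal A$ lies in $[n_g/6,Kn_g]$, and so
$$\sum_h\min_wp_{g,w}(h)\ge\frac1{6K},\qquad\sum_{g\notin\mathcal A}p_{g,w}(h)\le\frac{6Kn_h}n.\tag{A.3}$$

*A change of reference requires straddling.* For $F\subseteq\mathcal A$, define
$$I_{g,w}(F)=\min\{p_{g,w}(F),1-p_{g,w}(F)\},\qquad I_g=I_{g,0}+I_{g,1},\qquad I=\sum_{g\notin\mathcal A}I_g .$$
If $p_{g,0}(F)$ and $p_{g,1}(F)$ lie on the same side of $1/2$, they differ by at most $I_g(F)$. Otherwise, the first part of (A.3) gives $I_g(F)\ge1/(6K)$. In both cases,
$$|p_{g,1}(F)-p_{g,0}(F)|\le6K\,I_g(F).\tag{A.4}$$

*Straddling is visible in the bridge fold.* Define
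$$J_g(F)=\frac{\mathbf 1\{g\in\mathcal B\}}n\min\{e(\{g\},F),\,e(\{g\},\mathcal A\setminus F),\,n\},\qquad J=\sum_{g\notin\mathcal A}J_g .$$
For fixed $F$, the $J_g(F)$ are independent and lie in $[0,1]$. Each event $\{g\in\mathcal B,W_g=w\}$ has probability $1/4$. Given this event, the two counts, in some order, stochastically dominate independent Poisson variables $N$ and $N'$ with means $nI_{g,w}(F)/6$ and $n/12$. We have
$$\min\{N,N',n\}\ge\tfrac1{24}N\,\mathbf 1\{N\le n\}\mathbf 1\{N'\ge n/24\}.$$
Moreover, $\mathbb E[N\mathbf 1\{N\le n\}]=\mathbb E[N]\,\mathbb P[N\le n-1]\ge\mathbb E[N]/2$ and $\mathbb P[N'\ge n/24]\ge1/2$. Hence $\mathbb EJ_g(F)\ge2c_1I_g(F)$, where $c_1=1/4608$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\{c_1I(F)-J(F)\}\le1.\tag{A.5}$$

*Uniformity over sets.* Take the family $\mathcal F$ and the index $k(F)$ from Lemma 3, applied to the network on $\mathcal A$. Let $M=2KG/s$ and $\pi(k)=k\log(e^2M/k)$. Define
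$$T=\max_{F\in\mathcal F:\,k(F)\ge1}\big(c_1I(F)-J(F)-\pi(k(F))\big)_+ ,$$
with an empty maximum equal to zero. At most $(eM/k)^k$ sets have index $k$. By (A.5), $\mathbb Ee^T\le1+\sum_{k\ge1}e^{-k}\le2$.

Now work on $\Omega$. Take $S\subseteq\mathcal R$, and put $S'=S\cap\mathcal A$ and $x=\nu(S)/(KnG)\le1$. Lemma 3 provides $F\in\mathcal F$ with $\nu(S'\triangle F)\le C\ell\,\partial S$ and $k(F)\le Mx$. The second part of (A.3) gives
$$I(S')\le I(F)+12K\nu(S'\triangle F)/n .$$
For each bridge group, either its links to $S'$ or its links to $\mathcal A\setminus S'$ cross the boundary of $S$. With the degree bound, this gives
$$nJ(F)\le\partial S+2K\nu(S'\triangle F).$$

If $k(F)=0$, then $F=\emptyset$ and $I(F)=0$. Otherwise $c_1I(F)\le J(F)+\pi(k(F))+T$. In that case $Mx\ge1$, and $\pi$ is increasing on $(0,M]$, so
$$\pi(k(F))+T\le Mx\big(\log(e^2/x)+T\big)\le CM(1+T)x^{3/4}.$$
Combining these bounds with (A.4),
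$$\sum_{g\notin\mathcal A}|p_{g,1}(S')-p_{g,0}(S')|\le C\frac\ell n\,\partial S+C(1+T)\frac GD\,x^{3/4}.$$

Apply this to $S=\{f>z\}$ and $S=\{f<-z\}$, and integrate over $z>0$. The boundaries integrate to $\|\nabla f\|_1$. For either family of sets, $x\le\min\{1,\|f\|_\nu^2/z^2\}$, so $x^{3/4}$ integrates to at most $3\|f\|_\nu$. This proves (A.2).

**Step 3: The first-stage error.** By linearity, $r:=\tilde\theta-\theta=\xi-\mu$ on $\mathcal R$. Here $\mu_h$ is the degree-weighted mean of $\theta$ in the cell of $h$, with $\mu_h=\theta_h$ for a singleton. The vector $\xi$ is the normalized least squares fit to the errors. Always $\|\mu\|_\infty\le\ell$. On $\Omega$, degrees are comparable to sizes, so Jensen's inequality and Assumption 2.2(c) give
$$\sum_hn_h\mu_h^4\le CnG,\qquad\|\mu\|_\nu\le C.\tag{A.6}$$

Let $f$ be the normalized fit to any outcome vector of Euclidean norm at most one. The fitted within-cell differences are a projection of that vector, so their squares sum to at most one. Each cell has diameter at most one, so $f$ varies by at most one within a cell. The normalization then gives $\|f\|_\infty\le1$. Thus each $\xi_h$ is a linear combination of the errors whose coefficient vector has norm at most one, and
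$$\mathbb E[\xi_h^4\mid\mathcal I_0]\le3K.\tag{A.7}$$
On $\Omega$ the reference network has at most $K^2nG$ edges. By Cauchy–Schwarz, such a fit also satisfies $\|\nabla f\|_1\le K\sqrt{nG}+2\chi$.

Let $d=\sum_{g\in\mathcal E}(p_{g,1}-p_{g,0})$, which is $\mathcal I_0$-measurable. The norm of the coefficient vector of $d^\top\xi$ is the supremum of $d^\top f$ over the fits just described, and (A.2) bounds this supremum. To bound $d^\top\mu$, use (A.2) with (A.6) and $\|\nabla\mu\|_1\le2\ell\chi$. By (A.1) and (2), $\ell^2\chi/n\le CG/D$. We conclude that, on $\Omega$,
$$\mathbb E[(d^\top r)^2\mid\mathcal I_0]\le C(1+T)^2\frac{G^2}{D^2}+C\frac{\ell^2G}n.\tag{A.8}$$

**Step 4: Variance and bias.** Given $\mathcal I$, the $\zeta_g$ are independent across $g\in\mathcal E$, and their policies are still fair coin flips. Given $W_g=w$ and the number of links from $g$ to $\mathcal A$, the partners on these links are i.i.d. draws from $p_{g,w}$. A link to $h$ contributes $\theta_g(w)+r_h+\varepsilon_{g,h,i}$ to the average $\hat\theta_g$. By Jensen's inequality,
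$$\mathbb E[\zeta_g^4\mid\mathcal I]\le Cm_g,\qquad m_g:=1+\sum_w\Big(\theta_g(w)^4+\sum_hp_{g,w}(h)r_h^4\Big).$$
On $\Omega$, Assumption 2.2(c), (A.3), (A.6) and (A.7) give
$$\sum_{g\in\mathcal E}\mathbb E[m_g\mid\mathcal I_0]\le CG.\tag{A.9}$$
Therefore $\mathbb E\big[\mathbf 1_\Omega\mathbb V[\hat\beta^{PMD}\mid\mathcal I]\big]\le C/G$.

On $\Omega$, a group has no link to $\mathcal A$ with probability at most $e^{-n/6}$ under either policy. Hence
$$\big|\mathbb E[\zeta_g\mid\mathcal I]-\tau_g-(p_{g,1}-p_{g,0})^\top r\big|\le Ce^{-n/6}m_g^{1/4}.$$
Averaging over $\mathcal E$ and using (A.8), (A.9) and $\mathbb Ee^T\le2$,
$$\mathbb E\Big[\mathbf 1_\Omega\big(\mathbb E[\hat\beta^{PMD}\mid\mathcal I]-\beta_{\mathcal E}\big)^2\Big]\le\frac C{D^2}+\frac{C\ell^2}{nG}+Ce^{-n/3}.\tag{A.10}$$

Given its size, $\mathcal E$ is a simple random sample, and $\sum_g\tau_g^2\le CG$. It follows that $\mathbb E[\mathbf 1\{|\mathcal E|\ge G/6\}(\beta_{\mathcal E}-\beta)^2]\le C/G$.

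Finally, (A.7) and the bounds $|\theta_g(w)|,|\mu_h|\le\ell$ also hold off $\Omega$. That event contributes at most $C\ell^2G^{-2}$ to the mean squared error. Adding these terms proves the theorem. ∎

### A.4 Proof of Proposition 2

By (A.10), $\sqrt{|\mathcal E|}\,(\mathbb E[\hat\beta^{PMD}\mid\mathcal I]-\beta_{\mathcal E})=o_p(1)$. Let $\sigma^2=|\mathcal E|^{-1}\sum_{g\in\mathcal E}\mathbb V[\zeta_g\mid\mathcal I]$. By (A.9) and Chebyshev's inequality, the sample averages of $\zeta_g$ and $\zeta_g^2$ are $O_p(1)$ and differ from their conditional means by $o_p(1)$. Jensen's inequality then gives $\hat V\ge\sigma^2-o_p(1)$.

Put $\eta=\alpha z_{1-\alpha/2}^2v_0/4$ and $\Xi=\sqrt{|\mathcal E|}\,(\hat\beta^{PMD}-\mathbb E[\hat\beta^{PMD}\mid\mathcal I])$. On $\{\sigma^2\ge\eta\}$, the Berry–Esseen theorem and (A.9) show that the conditional distribution function of $\Xi/\sigma$ is uniformly within $o_p(1)$ of the standard normal one. On $\{\sigma^2<\eta\}$, Chebyshev's inequality gives $\mathbb P[|\Xi|>z_{1-\alpha/2}\sqrt{v_0}/2\mid\mathcal I]\le\alpha$. Both events belong to $\mathcal I$, so the probability of non-coverage is at most $\alpha+o(1)$. ∎

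### A.5 Proof of Proposition 3

**Many groups are paired.** With probability at least $1-G^{-3}$, all baseline degrees lie in $[n_g/2,2Kn_g]$. The baseline network is then $1$-spread, and by Lemma 2 the partition cuts at most $CG\ell^3$ units. Every singleton cell has at least $n/2$ crossing units. There are thus at most $CG\ell^3/n\le G/2$ singletons. A cell with $k\ge2$ groups yields at least $k/3$ pairs, so $m\ge G/6$.

**Pairs remain close after the policy.** Since $\lambda_{gh}(0,0)/K\le\underline\lambda_{gh}$, we may construct the post-policy network so that it contains a Poisson network $N^1$ with rates $\lambda_{gh}(0,0)/K$, independent of $(W,N^0)$. Given the combined network $N^0+N^1$, each edge belongs to $N^1$ independently with probability $p=1/(K+1)$.

Call a subnetwork *tight* if the two ends of each of its edges have resistance at most $\epsilon$ within it. Let $N^*$ be the union of all tight subnetworks of $N^0+N^1$. It is tight because adding edges cannot increase resistance. It is determined by the combined network, and it contains the baseline edges inside every cell.

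We follow the sampling argument of Spielman and Srivastava (2011). The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) implies the following. If independent positive semidefinite matrices of dimension at most $G$ have norms at most $\epsilon$ and expectations summing to $pI$, then their sum dominates $(p/2)I$ with probability at least $1-Ge^{-p/(8\epsilon)}$.

Let $\mathsf L_*$ and $\mathsf L_1$ be the Laplacians of $N^*$ and $N^1$. For each edge $i$ of $N^*$, with incidence vector $x_i$, consider the matrix $\mathbf 1\{i\in N^1\}\,\mathsf L_*^{+/2}x_ix_i^\top\mathsf L_*^{+/2}$ on the range of $\mathsf L_*$. Its norm is at most $\epsilon$ by tightness. The bound yields $\mathsf L_1\succeq(p/2)\mathsf L_*$ with probability at least $1-G^{-3}$. Every pair then has resistance at most $2\epsilon/p\le1$ in $N^1$.

**Risk.** Both events above are determined by $(N^0,N^1)$ and are independent of $W$. Condition on $(N^0,N^1)$ and suppose that both hold. Let $e_g$ be the $g$th unit vector and $\omega=\sum_{\rm pairs}(Z_g-Z_h)(e_g-e_h)$. Then
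$$m\hat\beta^{aux}=\omega^\top\theta+\omega^\top(\check\theta-\theta).$$
The first term is a sum over pairs of independent variables with means $(\tau_g+\tau_h)/2$ and total variance at most $CG$.

Given policies and counts, the second term has mean zero and variance at most $C\omega^\top\mathsf L^+\omega$, where $\mathsf L$ is the post-policy Laplacian. Since $\mathsf L\succeq\mathsf L_1$ and $\omega$ lies in the range of $\mathsf L_1$, this is at most $C\omega^\top\mathsf L_1^+\omega$. The variables $Z_g-Z_h$ are independent across pairs, with mean zero and variance two. Hence $\mathbb E[\omega^\top\mathsf L_1^+\omega]\le2m$, and the conditional mean squared error is at most $C/G$.

Off these events, the conditional mean squared error is at most $C\ell^2$, because the estimator is set to zero whenever a pair has resistance above one. This case has probability at most $2G^{-3}$. ∎

### A.6 Technical Lemmas

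The first lemma is the standard charging argument for recursive partitioning.

**Lemma 1 (Splitting).** *Let $\kappa$ be either cardinality or $\nu$. Starting from the single cell $V$, repeatedly split a cell $P$ along a set $S\subset P$ with $\kappa(S)\le\kappa(P)/2$ and $e(S,P\setminus S)<\phi\,\kappa(S)$. These splits cut at most $\phi\,\ell\,\kappa(V)$ edges in total, even if vertices are removed from cells between splits.*

*Proof.* Charge $\phi\,\kappa(\{g\})$ to each $g\in S$. Each time a vertex is charged, the weight of its cell at least halves. This happens at most $\ell$ times. ∎

**Lemma 2 (Cells of Small Diameter).** *If a network is $s$-spread and $\epsilon\ge C/n$, then it has a partition into cells of diameter at most $\epsilon$ with at most $CG\ell^2/(\epsilon s)$ crossing edges.*

*Proof.* Fix $\phi>0$ and start with one active cell. Apply the following moves until neither is available.

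- *Trim.* If an active cell $P$ contains a nonempty $S$, possibly $P$ itself, with $|S|\le s$ and $e(S,P\setminus S)<a\nu(S)/4$, remove $S$ from $P$ and retire it.
- *Split.* Split an active cell as in Lemma 1, with $\kappa$ equal to cardinality.

At the end, break the retired sets into singletons.

**Number of crossing edges.** Splits cut $\chi_0\le\phi\ell G$ edges. Let $\nu_0$ be the total weight of the retired sets, so that trims cut at most $a\nu_0/4$ edges. Each retired set has $\partial S\ge a\nu(S)$, and all its boundary edges have been cut. Thus $a\nu_0\le2\chi_0+a\nu_0/2$, which gives $\nu_0\le4\chi_0/a$. The final partition has at most $\chi_0+2K\nu_0\le C\phi\ell G$ crossing edges.

**Functions with small support.** Work inside a remaining active cell $P$, which is connected because it cannot be split. Suppose $t\ge0$ is supported on at most $s$ vertices. None of its level sets can be trimmed. Integrating over the level sets of $t^2$ and using Cauchy–Schwarz,
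$$\frac a4\sum_gn_gt_g^2\le\|\nabla(t^2)\|_1\le\|\nabla t\|_2\Big(4K\sum_gn_gt_g^2\Big)^{1/2}.$$
Hence $\|\nabla t\|_2^2\ge\gamma\sum_gn_gt_g^2$, where $\gamma=a^2/(64K)$.

**Sparse ranges of the potential give small cuts.** Take two vertices of $P$ with resistance $R$. Let $v$ be the potential of a unit current between them, with minimum $0$ and maximum $R$. Say that an edge *crosses* level $z$ if it joins $\{v<z\}$ to $\{v\ge z\}$. For $z\in(0,R]$, the values of $|\nabla v|$ on the crossing edges sum to one.

Suppose that at most $s$ vertices have potential in $(z-2\delta,z+2\delta)$, and let $t=(2\delta-|v-z|)_+$. On each edge, $|\nabla t|^2$ is at most $|\nabla v|$ times the length of the set of levels in this interval that the edge crosses. Summing over edges gives $\|\nabla t\|_2^2\le4\delta$, and therefore
$$\nu(\{|v-z|\le\delta\})\le\frac4{\gamma\delta}.\tag{A.11}$$
At most $8K/(\gamma\delta)$ edges touch this set. Every other edge that crosses $z$ has $|\nabla v|\ge2\delta$, so there are at most $1/(2\delta)$ of them. In total, at most $C_2/\delta$ edges cross $z$, where $C_2=9K/\gamma$.

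**Diameter.** Let $q(z)=|\{v<z\}|$ and $z_1=10/(\gamma n)$. We have $q(z_1)>s$. Otherwise (A.11), with $z=0$ and $\delta=z_1/2$, would give $n\le4n/5$. Define
$$\delta_j=\frac{2C_2}{\phi js},\qquad z_{j+1}=z_j+4\delta_j .$$
Suppose that $q(z_j)>js$ and $q(z_{j+1})\le|P|/2$. Because $P$ cannot be split, at least $\phi js=2C_2/\delta_j$ edges cross the level $z_j+2\delta_j$. By the previous step, more than $s$ vertices have potential in $(z_j,z_{j+1})$, so $q(z_{j+1})>(j+1)s$.

It follows that $q(z_j)>|P|/2$ for some $j\le G$. More than half of the vertices thus have potential below
$$z^*=\frac{10}{\gamma n}+\frac{8C_2(1+\log G)}{\phi s}.$$
By symmetry, more than half have potential above $R-z^*$. Hence $R<2z^*$. For $\epsilon\ge40/(\gamma n)$, the choice $\phi=32C_2(1+\log G)/(\epsilon s)$ gives $R\le\epsilon$. ∎

The diameter bound uses the absence of moves only for sets of vertices whose potentials lie in an interval. If a connected cell has diameter above $\epsilon$, a move can therefore be found among $O(|P|^2)$ such sets. A disconnected cell can be split at no cost. Stopping once all active cells have diameter at most $\epsilon$ gives the polynomial-time construction in Remark 4.1.

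The last lemma shows that every set with a small boundary is close to a member of a small family. It plays a role similar to subspace enumeration in Arora, Barak and Steurer (2010). The logarithm of the family's size is $O(G/s)$, with no extra logarithmic factor, which is what makes Theorem 2 sharp.

**Lemma 3 (Few Relevant Cuts).** *For an $s$-spread network on $V$, there is a family $\mathcal F$ of subsets of $V$, each with an integer index $k(F)\ge0$, such that:*

*(a) only $\emptyset$ has index zero, and at most $(eG/(sk))^k$ sets have index $k\ge1$;*

*(b) for every $S\subseteq V$, some $F\in\mathcal F$ satisfies $\nu(S\triangle F)\le C\ell\,\partial S$ and $k(F)\le2\nu(S)/(sn)$.*

*Proof.* Let $\phi_0=a/(4\ell)$. Call $Q\subseteq V$ a *block* if $|Q|>s$ and $e(S,Q\setminus S)\ge\phi_0\nu(S)$ for all $S\subset Q$ with $\nu(S)\le\nu(Q)/2$. Fix a maximal collection of disjoint blocks. It has at most $G/s$ members. Let $V_0$ be the set of vertices outside them.

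Take $S\subseteq V_0$ and split it as in Lemma 1, with $\kappa=\nu$ and threshold $\phi_0$, until no split remains. By maximality no resulting piece is a block, so every piece has at most $s$ vertices. Summing the boundaries of the pieces gives $a\nu(S)\le\partial S+2\phi_0\ell\,\nu(S)$. Therefore
$$\partial S\ge a\nu(S)/2\qquad\text{for all }S\subseteq V_0.\tag{A.12}$$

The *pattern* of a set is the collection of blocks in which it holds more than half of the weight $\nu$. For each pattern, put into $\mathcal F$ one set with that pattern and the smallest possible boundary, taking $\emptyset$ for the empty pattern. Let $k(F)$ be the number of blocks in the pattern. Part (a) follows by counting patterns.

Given $S$, let $F\in\mathcal F$ have the same pattern. Every block has weight above $sn$, so $k(F)\le2\nu(S)/(sn)$. Put $\Delta=S\triangle F$. Within each block, $\Delta$ is contained in the union of the lighter side of the cut $S$ and the lighter side of the cut $F$. Hence
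$$\nu(\Delta\setminus V_0)\le(\partial S+\partial F)/\phi_0\le2\,\partial S/\phi_0 .$$
Also $\partial\Delta\le\partial S+\partial F\le2\,\partial S$, so the degree bound gives
$$\partial(\Delta\cap V_0)\le2\,\partial S+2K\nu(\Delta\setminus V_0)\le C\ell\,\partial S .$$
Applying (A.12) to $\Delta\cap V_0$ completes the proof of part (b). ∎
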